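\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf The Geometry of Data Leaves in High Dimension: a dimension-free diameter bound for wide random ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
The Data Information Matrix (DIM) of a classifier with $C$ classes defines a distribution of rank less than $C$ on the data space $\R^d$. Paths tangent to it have been thought to preserve the amount of noise in the data. We consider ReLU networks of any fixed depth, with Gaussian weights, at least five classes, and width at least a large power of $d$. We prove that, for large $d$ and with high probability, any two points of the unit ball are joined by a tangent path whose length is bounded independently of $d$. On the walls between linear regions, tangency is meant in the sense of Clarke. The same holds under the Bayesian posterior given $O(d/\log C)$ samples. Points at distance $r\ge 1/d$ are joined by a path of length $\sqrt r$ up to logarithms of $r$, and for Gaussian weights and fixed $C$ the exponent is sharp. Non smoothness is essential: for a distribution of bounded rank and bounded Lipschitz constant, most points are at distance at least of order $\log d$.

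\section{Introduction}

According to the manifold hypothesis \cite{FMN}, meaningful data fill only a low-dimensional part of the data space $\R^d$. Grementieri and Fioresi \cite{GF} proposed to read this structure off a classifier with $C$ classes. The image of its Data Information Matrix (DIM) is a distribution $\cD$ of rank less than $C$. Their experiments suggested that paths tangent to $\cD$ preserve the amount of noise in an image, and that clean data lie on a single \emph{data leaf}. For ReLU networks, $\cD$ is locally integrable away from the walls between linear regions \cite{TF}. Novelli, Tron, Latini and Fioresi \cite{NTLF} showed that it is generically non smooth, and that it becomes smooth and integrable when it is set to zero on the hyperplanes carrying its singularities.

The leaves so obtained stop at these hyperplanes, while the paths of \cite{GF} are free to cross them. The data leaf therefore depends on what such paths can reach, and at what cost. A qualitative answer is not enough. Since $C\ll d$, one may expect that removing noise along $\cD$, even if possible, takes a very long path, so that leaves survive in high dimension as an approximate structure. For distributions of bounded rank and bounded Lipschitz constant, distances do diverge with $d$ (Thm.~\ref{lower}).

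We show that the opposite happens for ReLU networks. Take Gaussian weights, a fixed depth, $C\ge5$, large $d$, and width at least a large power of $d$. With high probability, any two points of the unit ball at distance at most $r\in[1/d,2]$ are joined by a tangent path of length at most
$$A\sqrt r\,\log^c(4/r),$$
where \emph{$A$ and $c$ depend on neither the dimension nor the width} (Thm.~\ref{main}). On the walls we use the Clarke Jacobian, but Cor.~\ref{noise} needs no such convention: a function that varies slowly along $\cD$ is almost constant on the ball, uniformly in $d$. So in this regime there is no noise level, not even an approximate one. The result extends to some trained networks (Cor.~\ref{trained}), but we do not treat gradient descent or practical widths.

The closest results in geometry are the Chow--Rashevskii and ball-box theorems \cite{Mo}, and their versions for rough distributions \cite{Si,FGR}. They concern a fixed dimension. High-dimensional control times are studied in \cite{CM} for bilinear quantum systems, where the gain comes from a growing drift spectrum. We know of no earlier diameter bound, uniform in the dimension, for a distribution of bounded rank.

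In our proof, small loops across the walls simulate many independent vector fields at every scale. Their flows stretch space strongly and at little cost. This lets us trade a jump of size $r$ for a few much smaller jumps, and iterate. Several ideas are borrowed. Simulating fields by oscillating controls is classical \cite{Liu}. Using instability to reach a target goes back to \cite{SOGY}, and the recursion resembles the Solovay--Kitaev algorithm \cite{DN}. The stretching estimate is modelled on isotropic Brownian flows \cite{LJ}. Gaussian conditioning is used as in \cite{Bo}, and Prop.~\ref{osc} is in the spirit of \cite{ALS,Di}.

The sections are arranged as follows.

In Sec.~\ref{prelim} we define the network and its horizontal paths.

In Sec.~\ref{small} we describe $\cD$ at small scales. The probabilistic estimates are proven in Apps.~\ref{appA} and~\ref{appB}.

In Sec.~\ref{diam} we prove the diameter bound, and in Sec.~\ref{low} the lower bounds.

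\section{Preliminaries on the DIM distribution}\label{prelim}

We fix the number $\ell\ge1$ of hidden layers, all of width $m$. For $x\in\R^d$ put
$$h_0(x)=\bar x=(x,1),\qquad h_l=\sqrt{2/m}\;\mathrm{ReLU}(W_lh_{l-1}),\qquad s=W_{\ell+1}h_\ell\in\R^C .$$
The entries of the $W_l$ are independent standard Gaussians, and the last column of $W_1$ is the bias. The class probabilities are $p=\mathrm{softmax}(s)$. As in \cite{NTLF}, Jacobians are computed with $\theta=1_{[0,\infty)}$ as the derivative of ReLU.

The image of the DIM $\bE_{y\sim p}[\nabla_x\log p_y\,(\nabla_x\log p_y)^T]$ is
$$\cD_x=\mathrm{span}\{\nabla_xp_i\}=\mathbb J_x(s)^T(\mathbf 1^\perp),$$
since the Jacobian of softmax is symmetric with image $\mathbf 1^\perp$. Let $k=C-1$, and let the columns of $E\in\R^{C\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. Then
$$\cD_x=\mathrm{Im}\,X(x),\qquad X(x):=d^{-1/2}\,\mathbb J_x(s)^TE\in\R^{d\times k}.$$
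We write $X^j$ for the columns of $X$, and $X^\circ$ for the matrix formed by the first two.

\begin{definition}
Let $\cX(x)$ be the convex hull of the values of $X$ on the open linear regions whose closure contains $x$. This is the Clarke Jacobian \cite{Cl}. A Lipschitz path $\gamma$ is \emph{horizontal} if for almost every $t$
$$\dot\gamma(t)=\bar X(t)u(t),\qquad \bar X(t)\in\cX(\gamma(t)),\quad u(t)\in\R^k .$$
We call $u$ a \emph{control} and $\int|u|$ its \emph{cost}. The infimum of the Euclidean lengths of the horizontal paths from $x$ to $x'$ is $\dist_\cD(x,x')$.
\end{definition}

Off the walls the condition just says $\dot\gamma\in\cD_\gamma$.

We denote closed balls by $\bB(x,r)$ and put $\bB_r=\bB(0,r)$. The operator norm is $\|\cdot\|$ and the least singular value is $\sigma(\cdot)$. The letter $c$ stands for large constants, which may change from line to line. These, and the constants in $O(\cdot)$, depend only on $\ell$. We assume $d\ge2$, and we often use that $\bB_1$ has an $\eta$-net with at most $(1+2/\eta)^d$ points.

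\section{The DIM distribution at small scales}\label{small}

Above a microscopic scale, $X$ is nearly H\"older of exponent $1/2$, uniformly in $d$.

\begin{proposition}\label{osc}
Let $K\ge4$ and $m\ge(Kd)^c$. With probability at least $1-e^{-2Kd}$, for $j\le\min(k,K)$, $t\in[m^{-1/3},1]$ and $x,x'\in\bB_4$ with $|x-x'|\le t$,
$$|X^j(x)|\le c\sqrt K,\qquad |X^j(x)-X^j(x')|\le c\sqrt{t\,(K+\log(1/t))}.$$
Moreover, for hidden layers outside an event of probability $e^{-2Kd}$, the columns of each $X(x)$ are conditionally independent centered Gaussians, with covariance between $0.99\,I/d$ and $1.01\,I/d$.
\end{proposition}
\begin{proof} See App.~\ref{appA}. \end{proof}

We now fix $C\ge3$ and $K\ge4$, and put $\rho_*=(Kd)^{-c_1}$. A \emph{scale} is a number $\rho\in[\rho_*^2,K^{-c_1}]$. At scale $\rho$ we put
$$L=K+\log(1/\rho),$$
and we write $a\lesssim b$ or $a=O^*(b)$ for $|a|\le L^cb$.

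The constant $c_1$ is chosen after all these exponents. It is so large that $L$ exceeds any constant we need, and that each power of $L$ that occurs is smaller than each positive power of $1/\rho$ that occurs. Finally we assume $m\ge(Kd)^{c_2}$, with $c_2$ so large that at every scale $m^{-1/7}\le\rho^{10}$, $L^4d\le m^{1/200}$, and Prop.~\ref{osc} applies with $L^3$ in place of $K$.

Near a given point, a deep network behaves like a shallow one.

\begin{proposition}\label{model}
Fix a scale $\rho$ and $x_0\in\bB_2$. After enlarging the probability space, there are $\hat m=\ell m$ independent standard Gaussian triples $(w,b,a)\in\R^d\times\R\times\R^2$ with the following property. Put
$$\hat X(x)=\sqrt{2\ell}\,(\hat md)^{-1/2}\sum\theta(\langle w,x\rangle+b)\,wa^T ,$$
the sum running over the triples. Outside an event of probability $O(e^{-L^3d})$, both $X^\circ$ and $\hat X$ obey the bounds of Prop.~\ref{osc} with $L^3$ in place of $K$, and on $\bB(x_0,\rho^{0.89})$ the difference $X^\circ-\hat X$ is within $\rho^{2/3}$ of a constant matrix.
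\end{proposition}
\begin{proof} See App.~\ref{appA}. \end{proof}

\begin{definition}
A \emph{chart} at scale $\rho$ is a triple $(x_0,V,S)$, where $x_0\in\bB_2$, $V\in\R^{d\times2}$ has orthonormal columns, and $S\in\R^{2\times2}$ has norm $1$. Put
$$Q=\rho^{-1/20},\qquad M=\rho^{-1/1000},\qquad x_i=x_0+2iQ^2\rho\,Ve_1\quad(1\le i\le M).$$
To each triple of Prop.~\ref{model} attach
$$z(x)=\langle w,x\rangle+b,\quad \nu=V^Tw,\quad \alpha=\frac{\langle a,S\nu^\perp\rangle}{|\nu|},\quad \zeta_i(y)=\frac{z(x_i+\rho y)}{\rho|\nu|},$$
where $\nu^\perp=(-\nu_2,\nu_1)$. With $\psi(\zeta)=\frac{5\pi}{16}(1-\zeta^2)_+^3$, define
$$\bar Y_i(y)=(\hat md\rho)^{-1/2}\sum\alpha\,\psi(\zeta_i(y))\,w,\qquad y\in\R^d .$$
Let $Y_i$ be the same sum restricted to $\Omega_i=\{|\nu_1|\ge1/Q,\ |z(x_i)|<Q\rho\}$, and let $\Phi^t_i$ be the flow of $Y_i$.
\end{definition}

\begin{observation}\label{indep}
Since $z(x_i)-z(x_{i'})=2(i-i')Q^2\rho\nu_1$, the sets $\Omega_i$ are disjoint. Hence, given all the pairs $(w,b)$, the $Y_i$ are independent centered Gaussian fields. They are $C^2$, and their derivatives $DY_i$ are symmetric.
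\end{observation}

\begin{lemma}\label{fields}
Fix a chart. Outside an event of probability $O(e^{-L^3d})$, the following hold on $\bB_M$ for all $i\le M$.
\begin{enumerate}
\item $|\bar Y_i-Y_i|\lesssim\rho^{1/40}$.
\item $|Y_i|+\|DY_i\|\lesssim1$, and $\|DY_i(y)-DY_i(y')\|\lesssim|y-y'|^{1/2}+\rho^2$ if $|y-y'|\le1$.
\item For $\epsilon\in[\rho,1]$ split $Y_i=Y_i'+Y_i''$, where $Y_i'$ collects the terms with $|\nu|\ge\epsilon$. Then $|Y_i'|+\|DY_i'\|\lesssim1$, $\|D^2Y_i'\|\lesssim\epsilon^{-1/2}$ and $|Y_i''|\lesssim\epsilon^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof} See App.~\ref{appA}. \end{proof}

We fix $t_0=L^{-c}$ so that $t_0$ times the bounds for the fields and their first derivatives in (2) and (3) is at most $1$.

The next statement is the key one. A number of compositions of flows that does not depend on $d$ suffices to stretch every covector by a much larger factor.

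\begin{proposition}\label{hyp}
Put $N=\lceil L^2\rceil$. There are $\epsilon\le t_0$, an integer $n\lesssim1$ and a fixed power $\Gamma$ of $L$ with the following property. Given a chart, for $a\le N$ and $l\le n$ put
$$\Psi_{a,l}=\Phi^\epsilon_{(a-1)n+l}\circ\dots\circ\Phi^\epsilon_{(a-1)n+1},\qquad G_{a,l}=D\Psi_{a,l}(0).$$
Call $a$ \emph{tame} if $\|G_{a,l}^{\pm1}\|\le\Gamma$ for all $l$. Outside an event of probability $O(e^{-L^2d})$, for every unit vector $\xi$:
\begin{enumerate}
\item there is a tame $a$ with $|G_{a,n}^{-T}\xi|\ge L^{10}$;
\item if $\rho=\rho_*$, there is $i\le2Nd$ with $|\langle Y_i(0),\xi\rangle|\ge1/(c\sqrt d)$.
\end{enumerate}
\end{proposition}
\begin{proof} See App.~\ref{appB}. \end{proof}

We call a chart \emph{good} if the conclusions of Prop.~\ref{model}, Lemma~\ref{fields} and Prop.~\ref{hyp} hold.

To have unique trajectories, we first work with approximations of $X^\circ$. A Lipschitz map $Z:\R^d\to\R^{d\times2}$ is \emph{admissible} if $\|Z-X^\circ\|\le m^{-1/7}$ on $\bB_3$. A \emph{$Z$-path} is a solution of $\dot\gamma=Z(\gamma)u$. A chart is \emph{adapted} to $Z$ if, for some $\lambda\ge1/(2K)$,
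\begin{equation}\label{adapt}
\|\lambda^{-1}ZS-V\|\le\rho^{2/5}\quad\text{on }\bB(x_0,\rho^{0.89}).
\end{equation}

\begin{lemma}\label{loops}
Let $Z$ be admissible, and take a good chart adapted to it. For $i\le M$ and $|t|\le t_0$ there is a control of cost $\lesssim\sqrt\rho$, depending continuously on $t$ in $L^1$, with the following effect. For every $y\in\bB_{M/2}$, the $Z$-path from $x_0+\rho y$ stays in $\bB(x_0,\rho^{0.89})$ and ends at a point $x_0+\rho\tilde y$ with
$$|\tilde y-\Phi_i^t(y)|\le\rho^{1/50}.$$
\end{lemma}

\begin{proof}
We use controls $u=\lambda^{-1}S\dot U$, where $U$ is a planar curve. By (\ref{adapt}), the increments of $\gamma$ are those of $VU$, up to $\rho^{2/5}$ times the length of $U$. We begin with the segment from $0$ to $2iQ^2\rho e_1$, and we finish with its reverse. These translate by $\pm(x_i-x_0)$ with error at most $\rho^{1.29}$. In between we write the position as $x=x_i+\rho y$.

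A \emph{loop} of radius $\tau\in[0,1]$ is the curve $U$ that goes out radially to distance $\rho\tau$, runs once counterclockwise around the circle, and comes back. Along it, $\gamma=x+VU+O(\rho^{7/5})$. By Prop.~\ref{model}, and because $U$ is closed, the net displacement is
$$\lambda^{-1}\oint\hat X(x+VU)S\,dU+O^*(\rho^{5/3}).$$
The integral of $dU$ over an arc is its chord. Therefore
$$\oint\theta\big(z(x)+\langle\nu,U\rangle\big)\,dU=2\rho\sqrt{(\tau^2-\zeta_i(y)^2)_+}\;\nu^\perp/|\nu| .$$
It follows that $\oint\hat X(x+VU)S\,dU=\sqrt{2\ell}\,\rho^{3/2}I(\tau,y)$, where
$$I(\tau,y)=(\hat md\rho)^{-1/2}\sum2\alpha\sqrt{(\tau^2-\zeta_i(y)^2)_+}\;w .$$
Subtract the constant $\hat X(x)$ under the loop integral. The oscillation bound for $\hat X$ then gives
$$|I|\lesssim1,\qquad |I(\tau,y)-I(\tau',y')|\lesssim(|\tau-\tau'|+|y-y'|+\rho)^{1/2}.$$

If $\tau^2$ is random with density $\frac52(1-v)^{3/2}$ on $[0,1]$, a Beta integral gives $\bE\,2\sqrt{(\tau^2-\zeta^2)_+}=\psi(\zeta)$. Thus $\bE_\tau I(\tau,y)=\bar Y_i(y)$. A \emph{round} consists of $q=\lceil\rho^{-1/4}\rceil$ loops whose radii are the $q$-quantiles of $\tau$. Their empirical law is within $1/q$ of the law of $\tau$ in Wasserstein distance. During a round, $y$ moves by $O^*(\rho^{1/4})$. So, with $h=\sqrt{2\ell}\,q\sqrt\rho/\lambda$, a round maps $y$ to
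$$y+h\big(\bar Y_i(y)+O^*(\rho^{1/8})\big)=y+h\big(Y_i(y)+O^*(\rho^{1/40})\big).$$
Clockwise loops reverse the sign.

Perform $\lfloor|t|/h\rfloor$ rounds, oriented by the sign of $t$, and then one round shrunk by the fractional part of $|t|/h$. This is an Euler scheme for $\Phi_i^t$, with error $O^*(\rho^{1/40})$ by Gronwall's inequality. The total length of $U$ is at most $9q\rho(1+t_0/h)+2\rho^{0.89}\lesssim\sqrt\rho$, since $\lambda\lesssim1$. Give each of the $\lceil t_0/h\rceil+1$ possible rounds a fixed time slot. The control is then continuous in $t$. Throughout, $\gamma$ is within $O(\rho^{0.899})$ of $x_0$, which justifies the use of (\ref{adapt}).
\end{proof}

\section{The diameter of the data space}\label{diam}

We first assume that $\cD$ has rank at least two along a segment, in a quantitative sense.

\begin{theorem}\label{seg}
Let $C\ge3$, $K\ge4$ and $m\ge(Kd)^c$. With probability at least $1-e^{-Kd}$ the following holds. Let $x,x'\in\bB_1$ satisfy $\sigma(X^\circ)\ge1/K$ on $[x,x']$, and let $\max(|x-x'|,1/d)\le r\le2$. Then $x$ is joined to $x'$ by a horizontal path in the interior of $\bB_2$, using only the first two columns, whose cost and length are at most
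$$(K+\log(2/r))^c\sqrt r .$$
The same holds with $Z$-paths, for every admissible $Z$.
\end{theorem}

\begin{proof}
\emph{Step 1: charts.} Put $\rho_0=K^{-c_1}$ and $\rho_{j+1}=\rho_j/L_j^9$, where $L_j=K+\log(1/\rho_j)$. Let $J$ be the first index with $\rho_J\le\rho_*^{1.01}$, so that $\rho_J\ge\rho_*^{1.02}$. At each of the scales $\rho_0,\dots,\rho_{J-1},\rho_*$, take the charts with $x_0$ in a $\rho^2$-net of $\bB_2$ and $(V,S)$ in a $\rho$-net. There are $e^{O(Ld)}$ of them. With probability at least $1-e^{-Kd}$ they are all good and Prop.~\ref{osc} holds. The auxiliary variables of Prop.~\ref{model} play no role in the conclusion of the theorem.

Let $Z$ be admissible, and let $x\in\bB_2$ satisfy $\lambda:=\sigma(Z(x))\ge1/(2K)$. Polar decomposition gives $Z(x)S'=\lambda V'$, with $\|S'\|=1$ and $V'$ orthonormal. By the oscillation bound, the chart of the net nearest to $(x,V',S')$ is adapted to $Z$. In it, $x=x_0+\rho y$ with $|y|\le\rho$. Steps 2 and 3 take place at such a point $x$ and in this chart.

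\smallskip
\emph{Step 2: trading a jump for smaller ones.} Let $a$ be tame. Concatenate the controls of Lemma~\ref{loops} for the $n$ flows in $\Psi_{a,n}$. The cost is $\lesssim\sqrt\rho$. Start from $x_0+\rho\eta_0$, where $|\eta_0|\le\delta$ and $\delta$ is a negative power of $L$. Write the position after $l$ steps as $x_0+\rho(\Psi_{a,l}(0)+\eta_l)$. By Lemma~\ref{fields}(2),
$$\eta_l=G_{a,l}G_{a,l-1}^{-1}\eta_{l-1}+O^*(|\eta_{l-1}|^{3/2}+\rho^{1/50}).$$
By induction, $|\eta_l|\le2\Gamma\delta$ and
\begin{equation}\label{lin}
|\eta_l-G_{a,l}\eta_0|\le n\Gamma^2\,O^*\big((2\Gamma\delta)^{3/2}+\rho^{1/50}\big)\le\delta^{5/4},
\end{equation}
provided $1/\delta$ is a large enough power of $L$. We fix such a $\delta$, with also $2\delta^{1/4}\le L^{-11}/\Gamma$. Put
$$r(\rho)=\rho\delta/(L\Gamma)=\rho L^{-c_3}.$$

The convex hull of the sets $G_{a,n}^{-1}\bB_1$, with $a$ tame, has support function $\max_a|G_{a,n}^{-T}\xi|$. By Prop.~\ref{hyp}(1) it contains $\bB_{L^{10}}$. So every $v\in\R^d$ is a sum over the tame $a$,
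$$v=\sum_av_a,\qquad\text{with}\qquad\sum_a|G_{a,n}v_a|\le L^{-10}|v| .$$
Let $|x'-x|\le r(\rho)$ and $v=(x'-x)/\rho$. Then $\sum|v_a|\le\Gamma|v|\le\delta/L$. Adding the $v_a$ to $y$ one at a time therefore gives a chain of points in $\bB_\delta$, which represents a chain from $x$ to $x'$.

Apply the control of $a$ to both ends of the link $v_a$. By (\ref{lin}), the two endpoints are at distance at most
$$\rho\,(|G_{a,n}v_a|+2\delta^{5/4})\le2L^{-10}r(\rho).$$
Follow the first path, jump, and follow the second one backwards. In this way \emph{$x$ is joined to $x'$ by $Z$-paths of total cost $\lesssim\sqrt\rho$, together with at most $N$ jumps of size at most $2L^{-10}r(\rho)$}. Everything stays in $\bB(x,2\rho^{0.89})$.

\smallskip
\emph{Step 3: closing the smallest jumps.} Let $\rho=\rho_*$, $n_*=2Nd$ and $\beta=\rho^{1/100}$. For $c_1$ large, $n_*d\le M$. By Prop.~\ref{hyp}(2), the map $t\mapsto\sum_{i\le n_*}t_iY_i(0)$ has a linear right inverse $v\mapsto t(v)$ of norm at most $c\sqrt d$. For $|v|\le2\beta$, concatenate the controls of Lemma~\ref{loops} with times $t_i(v)$. We have $\sum|t_i|=O(\sqrt{n_*d}\,\beta)$. Hence $y$ is sent to $y+v+e(v)$, where $e$ is continuous and
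$$|e(v)|\le O^*(n_*d\beta^2+n_*\rho^{1/50})\le\beta .$$
For $|v_0|\le\beta$, Brouwer's theorem gives a fixed point of $v\mapsto v_0-e(v)$ in $\bB_{2\beta}$. So \emph{every point of $\bB(x,\rho_*^{1.01})$ is reached exactly, at cost at most $\rho_*^{0.49}$}.

\smallskip
\emph{Step 4: the recursion.} Put $r_j=r(\rho_j)$. Since $L_{j+1}\le2L_j$, we have $r_{j+1}\ge2L_j^{-10}r_j$. Let $x,x'$ be as in the theorem, with $|x-x'|\le r_i$ and $i<J$. Apply Step 2 to all remaining jumps at the scales $\rho_i,\dots,\rho_{J-1}$ in turn, and then Step 3. All points stay within $5\rho_0^{0.89}$ of $x$. By Prop.~\ref{osc} they satisfy $\sigma(Z)\ge1/(2K)$, as required.

Since $N\le L^{9/4}$, there are at most $(\rho_i/\rho_j)^{1/4}$ jumps at scale $\rho_j$. The total cost is thus at most
$$\sum_{j=i}^{J-1}\Big(\frac{\rho_i}{\rho_j}\Big)^{1/4}L_j^c\sqrt{\rho_j}+\rho_J^{-1/4}\rho_*^{0.49}\le2L_i^c\sqrt{\rho_i}+\frac1d ,$$
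because each term of the sum is at most half the previous one.

If $r\le r_0$, choose $i$ with $r_{i+1}<r\le r_i$. This is possible since $r\ge1/d>r_J$. Then $\rho_i\le L_i^cr$ and $L_i\le K+\log(1/r)$, which gives the bound. If $r>r_0$, cut the segment into at most $K^c$ pieces of length at most $r_0$. Length is at most $c\sqrt K$ times cost. This proves the statement for $Z$-paths.

\smallskip
\emph{Step 5: back to $\cD$.} Let $X_n$ be mollifications of $X$ at radii tending to $0$. By Prop.~\ref{osc}, their first two columns are admissible for large $n$. Let $\gamma_n$ and $u_n$ be the resulting paths and controls. Each $u_n$ is built from segments and circles, whose number and size are bounded independently of $n$. Giving them equal time slots, the $u_n$ are bounded in variation.

Along a subsequence, $u_n\to u$ in $L^1$, $\gamma_n\to\gamma$ uniformly, and $X_n(\gamma_n)\to\bar X$ weakly-$*$. For each $t$ we have $X_n(\gamma_n(t))\in\cX(\gamma(t))$ for large $n$, because there are finitely many regions. This set is closed and convex, so $\bar X(t)\in\cX(\gamma(t))$ almost everywhere. Finally $\dot\gamma=\bar Xu$, and the bounds pass to the limit.
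\end{proof}

With five classes, the hypothesis on the rank can be removed.

\begin{theorem}\label{main}
For every $B\ge1$ there is $A=A(\ell,B)$ with the following property. Let $C\ge5$, $d\ge A$ and $m\ge d^c$. With probability at least $1-e^{-Bd}$, for all $x,x'\in\bB_1$ and $\max(|x-x'|,1/d)\le r\le2$,
$$\dist_\cD(x,x')\le A\sqrt r\,\log^c(4/r).$$
In particular, the $\dist_\cD$-diameter of $\bB_1$ is bounded independently of $d$, $m$ and $C$.
\end{theorem}

\begin{proof}
We use the first four columns, and Prop.~\ref{osc} with $B+4$ in place of $K$. Suppose that at $x$ every pair of these columns has least singular value below $\eta$. Then three of them lie within $\sqrt2\,\eta$ of the line spanned by the longest one. Given the hidden layers, this has probability at most $4(c\eta)^{3(d-1)}$.

An $\eta^{5/2}$-net of $\bB_1$ has at most $(3\eta^{-5/2})^d$ points. So, for $d\ge12$ and $\eta=\eta(\ell,B)$ small, the above happens at no point of the net, except with probability $e^{-2Bd}$. For small $\eta$, the oscillation of a pair over distance $2\eta^{5/2}$ is at most $\eta/2$. Hence on any segment of length at most $\eta^{5/2}$ in $\bB_1$, some pair has $\sigma\ge\eta/2$ throughout.

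Apply Thm.~\ref{seg} with $K=2/\eta$ to each of the six pairs, which all have the same law. Then cut $[x,x']$ into at most $1+2\eta^{-5/2}$ such segments.
\end{proof}

The first consequence involves $\cD$ only off the walls.

\begin{corollary}\label{noise}
Under the hypotheses of Thm.~\ref{main}, with the same probability and after enlarging $A$, every $\phi\in C^1(\R^d)$ satisfies
$$\max_{\bB_1}\phi-\min_{\bB_1}\phi\le A\,\sup_x|\mathrm{proj}_{\cD_x}\nabla\phi(x)| ,$$
where $x$ ranges over the points of $\bB_2$ in open linear regions.
\end{corollary}

\begin{proof}
Call the supremum $\eta$. Along the paths constructed above, continuity of $\nabla\phi$ and Prop.~\ref{osc} give $|\langle\nabla\phi,\bar Xu\rangle|\le c\sqrt{B+4}\,\eta|u|$. Their cost is bounded in terms of $\ell$ and $B$.
\end{proof}

\begin{corollary}\label{trained}
Take $C,d,m$ as in Thm.~\ref{main}, with $A=A(\ell,2B)$. Draw the weights from the Bayesian posterior given any $n\le Bd/(1+\log C)$ labelled points of $\bB_1$. Then the bound of Thm.~\ref{main} holds with probability at least $1-e^{-Bd}$.
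\end{corollary}

\begin{proof}
Under the prior, $\bE|h_\ell(x)|^2\le2$ on $\bB_1$. Hence $\bE[-\log p_y(x)]\le1+\log C$. By Jensen's inequality the marginal likelihood is at least $e^{-Bd}$, so the posterior has density at most $e^{Bd}$ with respect to the prior.
\end{proof}

\section{Lower bounds and the role of non smoothness}\label{low}

\begin{lemma}\label{cover}
Let $\Delta$ be a distribution on $\R^d$ of rank at most $k$. Let $\beta,R>0$ and $\eta\in(0,1]$. Consider the $1$-Lipschitz paths $\gamma:[0,R]\to\R^d$ from a given point $x$ such that, for almost every $t$ and all $y$,
$$\dist(\dot\gamma(t),\Delta_y)\le\beta|\gamma(t)-y|+\eta .$$
Their endpoints are covered by $(3/\eta)^{kn}$ balls of radius $3\eta Re^{\beta R}$, where $n=\lceil\beta R/\eta\rceil$.
\end{lemma}

\begin{proof}
Fix an $\eta$-net with at most $(3/\eta)^k$ points in the unit ball of each $\Delta_y$. Put $h=R/n$, $y_0=x$ and $y_{i+1}=y_i+hv_i$. Here $v_i$ is the net point nearest to the projection on $\Delta_{y_i}$ of the mean velocity of $\gamma$ over $[ih,(i+1)h]$. The errors $e_i=|\gamma(ih)-y_i|$ satisfy $e_{i+1}\le(1+\beta h)e_i+3\eta h$. There are at most $(3/\eta)^{kn}$ possible points $y_n$.
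\end{proof}

\begin{theorem}\label{lower}
\begin{enumerate}
\item Let $\Delta$ have rank $k$, and let the orthogonal projector onto $\Delta_x$ be $K$-Lipschitz in $x$, with $K\ge1$. If $d/k$ exceeds an absolute constant, then for every $x$
$$\dist_\Delta(x,x')\ge\frac{\log(d/k)}{4K}$$
for all $x'\in\bB(x,1)$ outside a set of relative volume $2^{-d}$.
\item There are $c$ and $c'$, depending only on $\ell$, with the following property. Let $K\ge\max(C,4)$, $d\ge K^{c'}$ and $m\ge(Kd)^{c'}$. With probability at least $1-e^{-2Kd}$, for every $x\in\bB_1$ with $\sigma(X(x))\ge1/K$ and every $r\in[1/d,1]$,
$$\dist_\cD(x,x')\ge(K+\log(2/r))^{-c}\sqrt r$$
for all $x'\in\bB(x,r)$ outside a set of relative volume $2^{-d}$. A given $x$ satisfies $\sigma(X(x))\ge1/K$ with probability at least $1-2e^{-d/200}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases it suffices to cover the reachable set by $e^d$ balls, each with radius at most one eighth of the radius of the given ball.

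(1) Put $q=(d/k)^{1/4}$. Apply Lemma~\ref{cover} with $\beta=K$, $R=(\log q)/K$ and $\eta=q^{-2}$. The radius is at most $3q^{-1}\log q$, and the logarithm of the number of balls is $O(kq^2\log^2q)$. Both are small enough for large $q$.

(2) Put $\Lambda=K+\log(2/r)$ and $R=\Lambda^{-c}\sqrt r$. By Prop.~\ref{osc}, for $c$ large all matrices in $\cX(z)$, $z\in\bB(x,R)$, have $\sigma\ge1/(2K)$. So a horizontal path of speed at most $1$ has $|u|\le2K$ up to time $R$. For $|\gamma(t)-y|\le1/2$, Prop.~\ref{osc} then gives
$$\dist(\dot\gamma(t),\cD_y)\le P\sqrt{|\gamma(t)-y|+R^2}\le|\gamma(t)-y|/R+P^2R ,$$
where $2\le P\le O(\sqrt c\,\Lambda^2)$, with an implied constant independent of $c$. For other $y$ the last bound is trivial.

Apply Lemma~\ref{cover} with $\beta=1/R$ and $\eta=P^2R$. For $c$ large, $\eta\le1$ and the radius $3eP^2R^2$ is at most $r/8$. The logarithm of the number of balls is at most $K(1+1/R)\log(3/R)$. This is at most $d$, since $1/R\le(K+\log2d)^c\sqrt d$ and $d\ge K^{c'}$.

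The last claim follows from Prop.~\ref{osc}. Indeed, a $d\times k$ standard Gaussian matrix has $\sigma\ge\sqrt d-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$; take $t=\sqrt d/10$.
\end{proof}

\section{Conclusions}

For wide Gaussian ReLU networks with at least five classes, the horizontal diameter of the unit ball stays bounded as the dimension grows. For a fixed number of classes, typical horizontal distances above the scale $1/d$ are square roots of Euclidean ones, up to logarithms. This is impossible for uniformly Lipschitz distributions of bounded rank. The walls removed in \cite{NTLF} have measure zero, but they govern the global geometry.

Our paths oscillate at many scales, and we do not claim that the greedy search of \cite{GF} finds them. The theorems thus show that, in our regime, the failure of such a search is not evidence of separate leaves. The exponent in $m\ge d^c$ is very large. Width proportional to $d$, training by gradient descent, and the case of two classes remain open.

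\begin{thebibliography}{99}
\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song, A convergence theory for deep learning via over-parameterization, ICML (2019).
\bibitem{Bo} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys. 325 (2014).
\bibitem{CM} T. Chambrion, C. Mendico, Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth, arXiv:2611.12502.
\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley (1983).
\bibitem{DN} C. Dawson, M. Nielsen, The Solovay--Kitaev algorithm, Quantum Inf. Comput. 6 (2006).
\bibitem{Di} S. Dirksen, P. Finke, P. Geuchen, D. St\"oger, F. Voigtlaender, Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks, arXiv:2506.19695.
\bibitem{FMN} C. Fefferman, S. Mitter, H. Narayanan, Testing the manifold hypothesis, J. Amer. Math. Soc. 29 (2016).
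\bibitem{FGR} E. Feleqi, R. Gupta, F. Rampazzo, An $L^\infty$ Rashevskii--Chow theorem, arXiv:2509.07572.
\bibitem{GJ} P. Goldberg, M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995).
\bibitem{GF} L. Grementieri, R. Fioresi, Model-centric data manifold: the data through the eyes of the model, arXiv:2104.13289.
\bibitem{LJ} Y. Le Jan, On isotropic Brownian motions, Z. Wahrsch. Verw. Gebiete 70 (1985).
\bibitem{Liu} W. Liu, An approximation algorithm for nonholonomic systems, SIAM J. Control Optim. 35 (1997).
\bibitem{Mo} R. Montgomery, \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}, AMS (2002).
\bibitem{NTLF} G. Novelli, E. Tron, E. Latini, R. Fioresi, The geometry of manifold learning: singular foliations via deep learning models, arXiv:2610.37370.
\bibitem{SOGY} T. Shinbrot, E. Ott, C. Grebogi, J. Yorke, Using chaos to direct trajectories to targets, Phys. Rev. Lett. 65 (1990).
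\bibitem{Si} S. Simi\'c, A lower bound on the subriemannian distance for H\"older distributions, Proc. Amer. Math. Soc. 138 (2010).
\bibitem{TF} E. Tron, R. Fioresi, Geometry of singular foliations and learning manifolds in ReLU networks via the Data Information Matrix, arXiv:2409.07412.
\bibitem{VW} A. van der Vaart, J. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer (1996).
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge Univ. Press (2018).
\end{thebibliography}

\appendix

\section{Uniform estimates}\label{appA}

Call a function on $\R^n$ \emph{simple} if it is a semialgebraic function, of complexity bounded by a fixed large constant, of at most $20$ linear forms. The forms and the coefficients are arbitrary. We use three standard facts.

\smallskip\noindent
(F1) Sets defined by a bounded number of polynomial inequalities, of bounded degree in $O(n)$ real parameters, have VC dimension $O(n)$ \cite{GJ}. This applies to the subgraphs and superlevel sets of simple functions.

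\smallskip\noindent
(F2) Over a class of sets of VC dimension $v$, the empirical measure of $m$ samples has discrepancy $O(\sqrt{(v+u)/m})$ with probability at least $1-e^{-u}$ \cite[Ch.~8]{Ve}. A class of functions whose subgraphs have VC dimension $v$, and whose envelope has $L^2$ norm $O(1)$, is covered in $L^2$ by $\eta^{-O(v)}$ balls of radius $\eta\le1/2$ \cite[Thm.~2.6.7]{VW}.

\smallskip\noindent
(F3) Suppose a set $\mathcal F$ of vectors of norm at most $\varsigma=O(1)$ is covered by $\eta^{-O(d)}$ balls of radius $\eta$, for every $\eta\le1/2$. Let $a$ be a standard Gaussian vector and $u\ge1$. Dudley's inequality and Gaussian concentration \cite{Ve} give, with probability at least $1-e^{-ud}$,
$$\sup_{f\in\mathcal F}|\langle a,f\rangle|=O\Big(\varsigma\sqrt{d\,(u+\log(2+1/\varsigma))}\Big).$$

\begin{lemma}\label{lln}
Let $m$ be large and $n\le m^{1/100}$. Let $\hat\bE$ be the empirical mean over $m$ or $\ell m$ independent standard Gaussian vectors in $\R^n$. With probability at least $1-e^{-m^{1/100}}$,
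$$|\hat\bE F-\bE F|\le m^{-1/3}\sup|g|$$
for every $F=g\prod_{i\le q}\langle\xi_i,\cdot\rangle$, where $g$ is simple or the square of a simple function, $q\le6$, and the $\xi_i$ are unit vectors.
\end{lemma}

\begin{proof}
Normalize $\sup|g|=1$. With the stated probability, all samples have norm at most $m^{1/100}$, and by (F1) and (F2) the discrepancy over the superlevel sets of all $\pm F$ is $O(m^{-0.49})$. Integrate over the levels up to $m^{0.06}$. The Gaussian tail beyond that level is negligible.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{osc}]
Put
$$T_l[v]=\sqrt{2/m}\;\mathrm{diag}(\theta(W_lv))\,W_l,\qquad T_l(x)=T_l[h_{l-1}(x)],$$
and $J_l(x)=T_l(x)\cdots T_1(x)$, with $J_0=I$. Then $h_l(x)=J_l(x)\bar x$. For $\xi\in\R^d$, identified with $(\xi,0)$, we have $\sqrt d\,\langle X^j(x),\xi\rangle=\langle a^j,J_\ell(x)\xi\rangle$. Here the columns $a^j$ of $W_{\ell+1}^TE$ are independent standard Gaussians.

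A family of $m$ affine functions on $\R^d$ has at most $(m+1)^d$ activation patterns. So there are at most $(m+1)^{\ell^2d}$ \emph{mixed products} $T_{l-1}(x_{l-1})\cdots T_1(x_1)$, and they are independent of $W_l$. Apply Lemma~\ref{lln} to the rows of $W_l$, restricted to each sum of the ranges of six mixed products. Outside an event of probability $e^{-m^{1/200}}$, we get
\begin{equation}\label{iso}
\big||T_l[v]q|^2-|q|^2\big|\le2m^{-1/3}|q|^2,\qquad |(T_l[v]-T_l[v'])q|=O(\sqrt\tau)\,|q| .
\end{equation}
This holds whenever $v,v',q$ lie in one such sum, and $v,v'\neq0$ form an angle at most $\tau$, with $\tau\ge m^{-1/3}$. Indeed, for a row $w$, symmetry gives $\bE\,2\theta(\langle w,v\rangle)\langle w,q\rangle^2=|q|^2$. Also, the event that the two activations differ has probability at most $\tau/\pi$, and depends only on the direction of a planar projection of $w$.

By (\ref{iso}), each $J_l(x)$ is an isometry up to $O(m^{-1/3})$, which proves the claim on covariances. Let $|x-x'|\le t$ with $t\ge m^{-1/3}$. Integrating $J_l$ along $[x,x']$ gives $|h_l(x)-h_l(x')|=O(t)$. Telescoping the products, and then integrating again, gives
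\begin{equation}\label{fwd}
\|J_l(x)-J_l(x')\|=O(\sqrt t),\qquad |h_l(x)-J_l(x')\bar x|=O(t^{3/2}).
\end{equation}

For a fixed unit $\xi$, the set $\{J_\ell(x)\xi:x\in\bB_4\}$ is covered by $\eta^{-O(d)}$ balls of radius $\eta$. For $\eta\ge m^{-1/7}$ this follows from (\ref{fwd}). For smaller $\eta$ it holds because the set has at most $(m+1)^{\ell d}$ elements. Apply (F3) to this set, and to its differences with $|x-x'|\le t$, taking $u=10(K+\log(1/t))$. A union bound over dyadic $t$, over $j$, and over $\xi$ in a $\frac12$-net completes the proof.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{model}]
Write $J_l=J_l(x_0)=\hat J_l(J_l^TJ_l)^{1/2}$, with $\hat J_l$ an isometry, and put $P_l=\hat J_l\hat J_l^T$. We may generate the network by
$$W_1=\hat W_1,\qquad W_{l+1}=\hat W_{l+1}\hat J_l^T+\tilde W_{l+1}(I-P_l)\quad(l<\ell).$$
Here the $\hat W_l$, the $\tilde W_l$ and $\ba=(a^1,a^2)$ are independent standard Gaussian matrices. The matrices $J_l$ and $\Theta_l=\mathrm{diag}(\theta(W_lh_{l-1}(x_0)))$ depend only on the $\hat W$'s.

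Put $F_l(x)=T_\ell(x)\cdots T_{l+1}(x)$ and $\beta_l=F_l(x_0)^T\ba$. For $l<\ell$ we have $\beta_l=W_{l+1}^Te_l$, where $e_l=\sqrt{2/m}\,\Theta_{l+1}\beta_{l+1}$ does not depend on $\tilde W_2,\dots,\tilde W_{l+1}$. Take the polar decomposition $e_l=\hat e_lR_l$ and put $\ba_l=\tilde W_{l+1}^T\hat e_l$. Put also $\ba_\ell=\ba$ and $R_\ell=I$.

Given all the other generating matrices, $\ba_l$ is standard Gaussian. So the $\hat W_l$ and $\ba_l$ are independent standard Gaussian matrices, and $\ba_l$ is independent of $W_1,\dots,W_l$. Our triples are the rows of the matrices $(\hat W_l,\ba_l)$. Prop.~\ref{osc} applies to $\hat X$, which is $\sqrt\ell$ times the field of a network with one hidden layer.

From now on we assume (\ref{iso}), and we discard events of probability $e^{-L^4d}$. By construction,
$$\beta_l=\ba_lR_l+P_l(\beta_l-\ba_lR_l).$$
We have $\|P_l\ba_l\|\lesssim\sqrt d$ and $\|P_l\beta_l\|=O(\|J_\ell^T\ba\|)\lesssim\sqrt d$. The diagonal of $\Theta_l$ consists of independent fair bits, independent of $\ba_l$. So Bernstein's inequality gives $\frac2m\ba_l^T\Theta_l\ba_l=I+O(m^{-1/3})$. Since $R_l^2=\frac2m\beta_{l+1}^T\Theta_{l+1}\beta_{l+1}$, backward induction gives $R_l=I+O(m^{-1/3})$. Thus, for every vector $q$,
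\begin{equation}\label{back}
|\beta_l^Tq-\ba_l^Tq|\lesssim m^{-1/3}|\ba_l^Tq|+\sqrt d\,|P_lq| .
\end{equation}

Put $t=\rho^{0.89}$. Fix $x\in\bB(x_0,t)$ and a unit $\xi\in\R^d$, and set
$$q_l=(T_l(x)-T_l(x_0))J_{l-1}\xi,\qquad \hat q_l=(T_l[\hat J_{l-1}\bar x]-T_l[\hat J_{l-1}\bar x_0])\hat J_{l-1}\xi .$$
Telescoping, and using $W_l\hat J_{l-1}=\hat W_l$, we find
$$\sqrt d\,(X^\circ(x)-X^\circ(x_0))^T\xi=\sum_l\ba^TF_l(x)q_l,\qquad \sqrt d\,(\hat X(x)-\hat X(x_0))^T\xi=\sum_l\ba_l^T\hat q_l .$$
By (\ref{iso}) and (\ref{fwd}),
$$|q_l|=O(\sqrt t),\qquad |(F_l(x)-F_l(x_0))q_l|=O(t),\qquad |q_l-\hat q_l|=O(t^{3/4}).$$
Moreover $|P_lq_l|=O(t)$. Indeed, $q_l$ is supported on the neurons that switch between $x_0$ and $x$. By (\ref{iso}), the restriction of $J_l\eta$ to these neurons has norm $O(\sqrt t)$ for every unit $\eta$.

The vectors $\ba^T(F_l(x)-F_l(x_0))q_l$, $\ba_l^Tq_l$ and $\ba_l^T(q_l-\hat q_l)$ are conditionally Gaussian. Each is therefore $O^*(\sqrt d)$ times the corresponding norm above. With (\ref{back}), the two sums differ by $O^*(\sqrt d\,t^{3/4})$.

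Take a union bound over $x$ in a $t^2$-net and $\xi$ in a $\frac12$-net, and extend to all $x$ by the oscillation bounds. Finally, $O^*(t^{3/4})\le\rho^{2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fields}]
Condition on pairs $(w,b)$ satisfying Lemma~\ref{lln}. We claim that, with the stated probability, every simple $g$ with $|g|\le1/\rho$ satisfies
\begin{equation}\label{master}
\Big\|(\hat md)^{-1/2}\sum a_j\,g(w,b)\,w^{\otimes q}\Big\|\lesssim(\bE g^2)^{1/2}+\rho^2\qquad(j\le2,\ 1\le q\le3).
\end{equation}
Here $a_j$ is a coordinate of $a$, and the norm is that of a multilinear form.

Fix a dyadic $\varsigma\in[\rho^3/2,1]$ and vectors $\xi_i$ in a $\frac16$-net of the sphere. Consider the functions $\rho g\prod\langle w,\xi_i\rangle$ with $\bE(\rho g)^2\le\varsigma^2$. Truncating each factor at $L$ and using Lemma~\ref{lln}, we see that their empirical $L^2$ norms are $\lesssim\varsigma$. Their envelope $\prod|\langle w,\xi_i\rangle|$ has empirical norm $O(1)$. So (F1)--(F3), with $u=L^4$, and a union bound give (\ref{master}).

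Every quantity in the lemma is a sum of two expressions as in (\ref{master}). Up to the bounded factor $(S\nu^\perp)_j/|\nu|$ and an indicator, the function $g$ for a derivative of order $q-1$ is $\rho^{-1/2}|\nu|^{1-q}\psi^{(q-1)}(\zeta_i(y))$. Given $w$, the variable $\zeta_i(y)$ has density at most $\rho|\nu|$. Also, $\nu$ is a standard Gaussian in the plane. So the values of $\bE g^2$ for $Y_i$, $DY_i$, $D^2Y_i'$ and $Y_i''$ are at most constants times
$$\bE|\nu|,\qquad \bE|\nu|^{-1},\qquad \bE[|\nu|^{-3};|\nu|\ge\epsilon]=O(1/\epsilon),\qquad \bE[|\nu|;|\nu|<\epsilon]=O(\epsilon^3).$$
The first two also serve for $Y_i'$ and $DY_i'$. For the increment of $DY_i$, with $v=y-y'$ and $|v|\le1$, we get
$$\bE g^2=O\big(\bE\,|\nu|^{-1}\min(1,\langle w,v\rangle^2/|\nu|^2)\big)=O(|v|),$$
by splitting at $|\nu|=|v|$.

For (1), put
$$\mathcal N=\{|\nu_1|<1/Q\}\cup\{|\nu|+|\langle w,y\rangle|\ge Q\}.$$
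This set has probability at most $2/Q$ when $|y|\le M$. Outside it, $|\zeta_i(y)|\le1$ implies membership in $\Omega_i$. Hence $\bE g^2=O(\bE[|\nu|;\mathcal N])\lesssim1/Q$.
\end{proof}

\section{Stretching of covectors}\label{appB}

We prove Prop.~\ref{hyp}. Condition on pairs $(w,b)$ satisfying Lemma~\ref{lln}. Let $\mathcal E_i$ be the event that $Y_i$ satisfies (2) and (3) of Lemma~\ref{fields}. It depends only on the $\alpha$'s in $\Omega_i$. The number $\epsilon$ will be a negative power of $L$.

\medskip
\emph{Covariances.} Fix $i$, a point $y\in\bB_{M/2}$ and a unit $\xi$, and drop the index $i$. Put $f(\cdot)=\langle\xi,DY(\cdot)\xi\rangle$, and split $f=f'+f''$ according to $Y=Y'+Y''$. The two parts are independent. The variance of $\alpha$ is $\omega=|S\nu^\perp|^2/|\nu|^2\le1$. With $\varphi$ the standard Gaussian density, write
$$[F]=\bE\big[\varphi(\langle w,x_0\rangle)\,\omega\,F(w)\big].$$

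Tested on unit vectors and multiplied by $d$, each covariance below has the form $\rho^{-1}\hat\bE[1_\Omega\,\omega\,F(\zeta(y),w)]$. Here $F=0$ for $|\zeta|>1$, and $|F|$ is at most $O(1+|\nu|^{-2})$ times a product of at most four factors $|\langle w,\eta\rangle|$ with $|\eta|=1$. Such a quantity equals
$$\Big[\,|\nu|\int F\,d\zeta\Big]+O(\rho^{1/100}).$$
To see this, first replace $\hat\bE$ by $\bE$, using Lemma~\ref{lln}. Dropping $1_\Omega$ costs $O(\mathbb P(\mathcal N)^{1/4})=O(\rho^{1/80})$ by H\"older's inequality, since $|\nu|^{-1}\in L^{3/2}$. Finally, the conditional density of $\zeta$ is $\rho|\nu|\,\varphi(\rho|\nu|\zeta-\langle w,x_i+\rho y\rangle)$, and $|x_i+\rho y-x_0|\le\rho^{0.89}$.

Put $g=Y'(y)$ and
$$\Xi=\Big(\int\psi'^2\Big)\big[\,|\nu|^{-1}\langle w,\xi\rangle^2ww^T\big].$$
We obtain
$$\Sigma:=d\,\mathrm{Cov}(g)=\Big(\int\psi^2\Big)\big[1_{|\nu|\ge\epsilon}|\nu|\,ww^T\big]+O(\rho^{1/100}),$$
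$$d\,\mathrm{Cov}(DY(y)\xi)=\Xi+O(\rho^{1/100}).$$
Both $\Sigma$ and $\Xi$ lie between $I/c$ and $cI$. For the lower bounds, fix a unit $\eta$. With probability at least $1/2$, all of $|\nu|$, $|\nu|^{-1}$, $|\langle w,\xi\rangle|$, $|\langle w,\eta\rangle|$, $\varphi(\langle w,x_0\rangle)$ and $\omega$ exceed a small absolute constant. Here we use that $\omega$ is at least the squared cosine of a uniform angle, because $\|S\|=1$.

The density bound $\rho|\nu|$ also shows that $f'$ and $f''$ have variance $O(1/d)$ at every point of $\R^d$.

Next put $\mathcal R(h)=\int\psi'(\zeta+h)\psi(\zeta)\,d\zeta$. Integration by parts gives $\mathcal R(h)=-h\int\psi'^2+O(|h|^{3/2})$ for all $h$. Hence
\begin{align}
d\,\mathrm{Cov}(f'(y+v),g)&=\big[1_{|\nu|\ge\epsilon}\,\mathcal R(\langle w,v\rangle/|\nu|)\,\langle w,\xi\rangle^2w\big]+O(\rho^{1/100})\notag\\
&=-\Xi v+O(|v|^{3/2}+\epsilon|v|+\rho^{1/100}).\label{cross}
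\end{align}
We used $|\nu|^{-3/2}\in L^{5/4}$ and $\bE[|\nu|^{-1};|\nu|<\epsilon]=O(\epsilon)$.

\medskip
\emph{One step.} Let $y(t)$ and $y'(t)$ be the trajectories of $Y$ and $Y'$ from $y$. Vectors and covectors are transported by $\dot\xi=\pm DY(y(t))\xi$, with signs $+$ and $-$ respectively. Put $\Delta^\pm=\log|\xi(\epsilon)|$, and let $\mathcal Q_1$ be the squared norm of the component of $DY(y)\xi$ orthogonal to $\xi$.

On $\mathcal E_i$, we have
$$\frac{\xi(t)}{|\xi(t)|}=\xi\pm t\,(DY(y)\xi-f(y)\xi)+O^*(\epsilon^{3/2}),\qquad 0\le t\le\epsilon .$$
Integrating the derivative of $\log|\xi(t)|$ gives
$$\Delta^\pm=\pm\int_0^\epsilon f(y(t))\,dt+\epsilon^2\mathcal Q_1+O^*(\epsilon^{5/2}).$$
Also on $\mathcal E_i$, $|y(t)-y'(t)|\lesssim\epsilon^{5/2}$ and $|y'(t)-y-tg|\lesssim\epsilon^2$. By the H\"older bound for $DY$ and the bound for $D^2Y'$,
$$\int_0^\epsilon f(y(t))\,dt=I'+I''+O^*(\epsilon^{9/4}),$$
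where
$$I'=\int_0^\epsilon f'(y+tg)\,dt,\qquad I''=\int_0^\epsilon f''(y'(t))\,dt .$$

Given $Y'$, the variable $I''$ is a centered Gaussian of variance $O(\epsilon^2/d)$. Given $g$, so is $I'-\bE[I'|g]$. Put $\mathcal Q_2=\langle\Xi g,\Sigma^{-1}g\rangle$. Gaussian regression and (\ref{cross}) give, on $\mathcal E_i$,
$$\bE[I'|g]=-\tfrac12\epsilon^2\mathcal Q_2+O^*(\epsilon^{5/2}).$$
So on $\mathcal E_i$ we have $\Delta^\pm=\tilde\Delta^\pm+O^*(\epsilon^{9/4})$, where
$$\tilde\Delta^\pm=\pm\big(I''+I'-\bE[I'|g]\big)+\epsilon^2\big(\mathcal Q_1\mp\tfrac12\mathcal Q_2\big).$$
The variable $\tilde\Delta^\pm$ is defined whether or not $\mathcal E_i$ holds. The exponent hidden in $O^*$ does not depend on $\epsilon$.

Write $\bE\tilde\Delta^\pm=\epsilon^2\mu^\pm$. Then $|\mu^\pm|\le c$. Since $\mathcal Q_1\ge0$ and $\bE\mathcal Q_2=\mathrm{tr}\,\Xi/d$, we also have
$$\mu^-\ge1/c .$$
Each $\mathcal Q_j$ is $1/d$ times a quadratic form of norm $O(1)$ in a standard Gaussian vector of $\R^d$. Hence $\bE e^{v(\mathcal Q_j-\bE\mathcal Q_j)}\le e^{O(v^2/d)}$ for $|v|\le d/c$. H\"older's inequality, applied to the four terms, gives
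\begin{equation}\label{mgf}
\bE\exp\big(\vartheta d\,(\tilde\Delta^\pm-\epsilon^2\mu^\pm)\big)\le\exp(c\,\vartheta^2\epsilon^2d),\qquad|\vartheta|\le1 .
\end{equation}

\medskip
\emph{Products.} Fix $a$ and a unit $\xi$, and put $T=n\epsilon^2$. Call $a$ \emph{alive} if its $n$ events $\mathcal E_i$ all hold. Follow the trajectory of $0$ and the normalized vector or covector, and stop after the first $\mathcal E_i$ that fails. As long as $n\lesssim1$, the trajectory stays in $\bB_{M/2}$. By Obs.~\ref{indep}, each step uses a field independent of the past, so (\ref{mgf}) holds conditionally.

The errors $O^*(\epsilon^{9/4})$ add up to $T\,O^*(\epsilon^{1/4})$. We fix $\epsilon\le t_0$, a negative power of $L$, so that this is at most $T/L$. The maximal inequality for the exponential supermartingales given by (\ref{mgf}) yields a constant $\kappa\in(0,1/2]$, independent of $T$, such that
$$\mathbb P\big(a\text{ alive},\ |G_{a,n}^{-T}\xi|<e^{\kappa T}\big)\le e^{-\kappa Td},$$
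$$\mathbb P\Big(a\text{ alive},\ \max_l\max\big(|G_{a,l}\xi|,|G_{a,l}^{-T}\xi|\big)>e^{T/\kappa}\Big)\le2e^{-Td}.$$

Choose $n$ so that $T$ lies between $(11/\kappa)\log L$ and twice this value. Let $\Gamma\ge2e^{T/\kappa}$ be a fixed power of $L$. By a $\frac12$-net, $a$ is alive and not tame with probability at most $2\cdot5^de^{-Td}\le e^{-\kappa Td}$.

Different $a$'s are independent. So the probability that all of them are alive, and that no tame one has $|G_{a,n}^{-T}\xi|\ge L^{11}$, is at most $(2e^{-\kappa Td})^N$. Let $\xi$ range over a $1/\Gamma$-net of the sphere. The total probability is at most
$$(3\Gamma)^d\,(2e^{-\kappa Td})^N\le e^{-Nd}.$$
Passing from the net to the sphere changes $|G_{a,n}^{-T}\xi|$ by at most $1$ for tame $a$. By Lemma~\ref{fields}, all $a$ are alive outside an event of probability $O(e^{-L^3d})$. This proves (1).

For (2), the vectors $Y_i(0)$ are independent Gaussians with covariance at least $I/(cd)$, by the lower bound for $\Sigma$. So, after enlarging $c$, each event $|\langle Y_i(0),\xi\rangle|\le2/(c\sqrt d)$ has probability at most $e^{-1}$. The probability that all $2Nd$ of them occur, for some $\xi$ in a $\rho$-net, is at most $(3/\rho)^de^{-2Nd}\le e^{-Nd}$. At $\rho=\rho_*$, Lemma~\ref{fields} gives $\rho|Y_i(0)|\le1/(c\sqrt d)$, so the bound extends from the net to the sphere. \qed

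\end{document}
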